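# The exact learning exponent of multi-kernel regularized classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization with a convex classification loss in a multi-kernel space is analyzed under a variance–expectation bound with exponent $\tau$, a capacity condition with exponent $p$, and a regularization error of order $\lambda^\beta$. The learning exponents obtained under these assumptions by Wu, Ying and Zhou, and in later work, do not exceed $2\beta/(\beta(4-2\tau+p\tau)+p(1-\beta))$. We determine the best possible exponent for every normalized classifying loss. It depends on the local behavior of a measure attached to the loss. For each piecewise analytic loss it is explicit, and strictly larger than the earlier exponent for all but finitely many $\tau$. For the hinge loss it equals $\min\{2\beta/(\beta(4-2\tau)+p(1-\beta)),\,2\beta/(p(1+\beta))\}$, also for the misclassification error, and the support vector machine attains the minimax exponent if and only if $p+\tau\le2$.

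*Keywords:* Multi-kernel regularization; Convex loss; Support vector machine; Sample error; Level sets; Minimax lower bound

## 1. Introduction

This paper concerns the speed at which regularized kernel classifiers converge. Let $X$ be a compact metric space, $\rho$ a probability distribution on $X\times\{1,-1\}$ with marginal $\rho_X$, and $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ an independent sample from $\rho$. Put $\eta(x)=\rho(y=1\mid x)$.

**Definition 1.** A convex function $\phi:\mathbb R\to\mathbb R_+$ is a *normalized classifying loss* if $\phi'(0)<0$ and its smallest zero is $1$.

Given Mercer kernels $\{K_\sigma:\sigma\in\Sigma\}$ on $X$, let $\mathcal H_\Sigma$ be the union of their reproducing kernel Hilbert spaces and $\|f\|_\Sigma=\inf_\sigma\|f\|_{K_\sigma}$. The *multi-kernel regularized classifier* is $\operatorname{sgn}(f_{\mathbf z})$, where

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_\Sigma}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_\Sigma^2\Big\}.\tag{1.1}$$

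We assume that a measurable minimizer exists. Let $\pi$ denote truncation to $[-1,1]$. It preserves signs and never increases the loss. The error $\mathcal E(f)=\int\phi(yf(x))\,d\rho$ has a minimizer $f^*$ with values in $[-1,1]$. Write $\xi_f(x,y)=\phi(yf(x))-\phi(yf^*(x))$, and let $P$ and $P_m$ denote expectation and sample average. Thus $P\xi_f=\mathcal E(f)-\mathcal E(f^*)$.

Let $B_R=\{f:\|f\|_\Sigma\le R\}$, and let $\mathcal N(\varepsilon)$ be the supremum, over all finite samples, of the covering numbers of $B_1$ in the empirical $L^2$ metric. Our assumptions, with $\tau\in[0,1]$, $p\in(0,2)$ and $\beta\in(0,1]$, are taken from Wu, Ying and Zhou [16]:

$$P\xi_f^2\le c_\tau(P\xi_f)^\tau\quad\text{for all measurable } f:X\to[-1,1],\tag{1.2}$$

$$\log\mathcal N(\varepsilon)\le c_p\varepsilon^{-p}\quad\text{for all }\varepsilon>0,\tag{1.3}$$

$$\mathcal D(\lambda):=\inf_{f\in\mathcal H_\Sigma}\{P\xi_f+\lambda\|f\|_\Sigma^2\}\le c_\beta\lambda^\beta\quad\text{for all }\lambda>0.\tag{1.4}$$

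To compare rates, set

$$\theta(a)=\frac{2\beta}{2a\beta+p(1-\beta)},\qquad \bar a=2-\tau+\frac{p\tau}2,\qquad \theta_q=\frac{2\beta}{2\beta+q-\beta q}.$$

The main result of [16], Theorem 5 there, assumes in addition the increment condition

$$\phi(t)\le c_q|t|^q\quad\text{for }|t|\ge1.\tag{1.5}$$

It bounds $\mathcal E(\pi f_{\mathbf z})-\mathcal E(f^*)$ by $O(m^{-\theta})$ at any fixed confidence, with $\theta=\min\{\theta(\bar a)-\varepsilon,\theta_q\}$. For one kernel, the oracle inequality of Steinwart and Christmann [13, Theorem 7.23] removes the $\varepsilon$. Related estimates for the hinge loss are in [6,14]. Schölpple, Liu and Steinwart [11] have recently extended this type of analysis to Banach spaces and implicitly regularized algorithms.

In these general bounds the loss enters the exponent only through $\tau$ and $q$. Example 4 below shows that no bound of that kind can go beyond $\theta(\bar a)$. We go beyond it, without new assumptions on $\rho$ or the kernels, by using the shape of $\phi$.

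**Definition 2.** For almost every $s\in(-1,1)$ let
$$G(s)=\frac{\phi'(-s)}{\phi'(s)+\phi'(-s)}\in(0,1).$$
This function is non-decreasing. The *link measure* $\nu$ is the image under $G$ of Lebesgue measure on $(-1,1)$. We write
$$w(\eta,h)=\nu([\eta-h,\eta+h]),\qquad v(\eta)=\eta(1-\eta).$$

For the hinge loss $\phi(t)=(1-t)_+$, the measure $\nu$ is an atom of mass $2$ at $1/2$. For the least-square loss it is twice Lebesgue measure on $(0,1)$.

**Definition 3.** Let $0<\eta<1$, $h>0$, $0<\mu\le1$ and $w(\eta,h)>0$. The triple $(\eta,h,\mu)$ is *$C$-admissible* if

$$\mu\, v(\eta)\,w(\eta,k)^2\le C\big(\mu k\,w(\eta,k)\big)^\tau\quad\text{for all }k\ge h.\tag{1.6}$$

The *critical exponent* $a_\phi=a_\phi(\tau,p)$ is the infimum of those $a\in[\max\{1,p\},2]$ for which

$$\Phi_a(\eta,h,\mu)=\mu^{a-1}\,v(\eta)\,w(\eta,h)^{a-p}\,h^{a-2}$$

is bounded on the set of $C$-admissible triples, for each $C$.

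We always have $a_\phi\le\bar a$. Section 3 gives a closed formula for a class containing all piecewise analytic losses. For each such loss, $a_\phi<\bar a$ except at finitely many values of $\tau$. Our main result says that $a_\phi$ is the correct replacement for $\bar a$.

**Theorem 1.** *Let $\phi$ be any normalized classifying loss.*

(a) *Assume (1.2)–(1.4). For $0<\theta<\theta(a_\phi)$ and $\lambda=m^{-\theta/\beta}$,*
$$\mathbb E\big[\mathcal E(\pi f_{\mathbf z})-\mathcal E(f^*)\big]\le Cm^{-\theta}.$$
*In particular, the excess error is at most $C\delta^{-1}m^{-\theta}$ with confidence $1-\delta$. If (1.5) holds and $\theta\le\theta_q$, then $\delta^{-1}$ can be replaced by $\log(2/\delta)$. The constant $C$ depends only on $\phi$, $\theta$ and the parameters in the assumptions.*

(b) *Let $\theta>\theta(a_\phi)$. There are constants $c_\tau,c_p,c_\beta,c>0$ and infinitely many $m$ with the following property. However $\lambda$ is chosen from the data, the supremum of the expected excess error over all kernel sets and distributions satisfying (1.2)–(1.4) is at least $cm^{-\theta}$.*

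(c) *If $a_\phi>p$ or $p\le1$, the lower bound in (b) holds for every learning algorithm, with one fixed Sobolev kernel.*

The absence of $\theta_q$ from the bound in expectation has an elementary reason. The substance of the theorem is the passage from $\bar a$ to $a_\phi$, and its optimality.

We illustrate the result with the support vector machine (SVM). Let $\mathcal R$ be the misclassification error and $f_c=\operatorname{sgn}(2\eta-1)$ the Bayes rule. For the hinge loss, (1.2) holds with $\tau=\zeta/(\zeta+1)$ under the Tsybakov condition $\rho_X(|2\eta-1|\le t)\le Ct^\zeta$; see [14].

**Theorem 2.** *Let $\phi$ be the hinge loss and*
$$\theta_h=\theta(\max\{2-\tau,p\})=\min\Big\{\frac{2\beta}{\beta(4-2\tau)+p(1-\beta)},\ \frac{2\beta}{p(1+\beta)}\Big\}.$$
*Consider the supremum of the expected excess misclassification error under (1.2)–(1.4), for large $m$. In the lower bounds, $c_\tau,c_p,c_\beta$ are fixed and sufficiently large.*

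(a) *For the SVM with $\lambda=(\log^4m/m)^{\theta_h/\beta}$, it is at most $C(\log^4m/m)^{\theta_h}$.*

(b) *For the SVM with any data-dependent $\lambda$, it is at least $cm^{-\theta_h}$, even when $\Sigma$ has one element.*

(c) *Its infimum over all algorithms lies between $cm^{-\theta(2-\tau)}$ and $C(\log^2m/m)^{\theta(2-\tau)}$.*

*Hence the SVM attains the minimax exponent if and only if $p+\tau\le2$.*

We have $\theta_h>\theta(\bar a)$ whenever $\tau>0$. For instance, when $\tau=p=1$ the exponent rises from $2/3$ to $1$ at $\beta=1$, and from $1/2$ to $2/3$ at $\beta=1/2$.

The earlier proofs apply (1.2) to truncated functions of the hypothesis space. We also apply it to auxiliary functions, which controls each level set of $|f-f^*|$ separately. For the hinge loss, a weak-type estimate of this kind was used by Cabannes and Vigogna [7] to obtain exponential rates under further assumptions. Localization in $L^1$ is studied by Zhivotovskiy [18].

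Several tools are borrowed. The link measure is a version of the weight measure of a composite loss [10]. The use of sup-norm nets on the sample follows Bartlett [4] and Srebro, Sridharan and Tewari [12]. The minimax bounds use Assouad's hypercube method, as in [3,15], and the algorithm in Theorem 2(c) is a skeleton estimate [9,18].

Below, $\lesssim$ and $\asymp$ hide constants that depend only on $\phi$ and the fixed parameters of the statement being proved.

## 2. Error analysis by level sets

In this section we turn the variance–expectation bound into an estimate for the sets $\{|f-f^*|\ge u\}$.

### 2.1. The pointwise excess error

Let $\ell=|\phi'(0)|$, and let $L$ be the Lipschitz constant of $\phi$ on $[-1,1]$. Put
$$Q_\eta(t)=\eta\phi(t)+(1-\eta)\phi(-t),\qquad M(t)=\phi(-t)-\phi(t).$$
Almost everywhere on $(-1,1)$ we have $\ell\le M'\le2L$ and $Q_\eta'=(G-\eta)M'$. If $t_\eta$ minimizes $Q_\eta$ on $[-1,1]$, then $G\le\eta$ to its left and $G\ge\eta$ to its right. Hence

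$$e_\eta(t):=Q_\eta(t)-Q_\eta(t_\eta)=\Big|\int_{t_\eta}^t|G(s)-\eta|\,M'(s)\,ds\Big|,\qquad t\in[-1,1].\tag{2.1}$$

**Lemma 1.** (a) *Let $d=|t-t_\eta|$. If $w(\eta,k)<d/2$ for all $k<h$, then $e_\eta(t)\ge\ell hd/2$.*

(b) *For every $k>0$ there is $t\in[-1,1]$ with $|t-t_\eta|\ge w(\eta,k)/2$ and $e_\eta(t)\le2Lk\,w(\eta,k)$.*

**Proof.** In (a), for each $k<h$ we have $|G-\eta|>k$ on at least half of the segment in (2.1). In (b), the set $\{|G-\eta|\le k\}$ is, up to a null set, a closed interval of length $w(\eta,k)$ containing $t_\eta$. Take its endpoint farthest from $t_\eta$. □

For $f:X\to[-1,1]$ put $e_f(x)=e_{\eta(x)}(f(x))$ and $g_f=M(f)-M(f^*)$. Write $v(x)=v(\eta(x))$ and $\psi(x,y)=(1+y)/2-\eta(x)$. Checking the two values of $y$ gives

$$\xi_f=e_f-\psi g_f,\qquad P\xi_f=Pe_f,\qquad P\xi_f^2=P(e_f^2+vg_f^2).\tag{2.2}$$

### 2.2. The level-set inequality

For $a\in[\max\{1,p\},2]$, and with $w=w(\eta,h)\le2$,

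$$\Phi_a=\frac{\mu vw^{2-p}}{(\mu hw)^{2-a}}\le4\Big(\frac vh\Big)^{2-a}.\tag{2.3}$$

So boundedness of $\Phi_a$ needs checking only for $h\le1$, where $\mu hw\le2$, and it persists when $a$ increases. By (1.6) with $k=h$,
$$\mu vw^{2-p}\le(\mu vw^2)^{1-p/2}\lesssim(\mu hw)^{\tau(1-p/2)}.$$
This proves $a_\phi\le\bar a$.

**Proposition 1.** *Assume (1.2). If $a_\phi<a\le2$, or if $a=2$, there is $c_1\ge1$ such that*

$$u^{2-p}\int_{\{|f-f^*|\ge u\}}v\,d\rho_X\le c_1(Pe_f)^{2-a}\tag{2.4}$$

*for all measurable $f:X\to[-1,1]$ and $0<u\le2$.*

**Proof.** The case $a=2$ is trivial. Otherwise choose $a'\in(a_\phi,a)$. It suffices to bound the left side by $Cr^{2-a'}\Lambda^3$ whenever $0<r\le1/2$ and $Pe_f\le r$, where $\Lambda=\log(1/r)$. Since $2-a'\le\min\{1,2-p\}$, we may suppose $u\ge r$ and restrict the integral to
$$A=\{x:|f(x)-f^*(x)|\ge u,\ v(x)\ge r\}.$$
For $x\in A$, let $h(x)$ be the least $h\in[r,1]$ with $w(\eta(x),h)\ge u/2$. It exists because $w(\eta,\cdot)$ is right-continuous and $w(\eta,1)=2$. Lemma 1(a) gives

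$$u\,h(x)\lesssim e_f(x)+r.\tag{2.5}$$

Fix $C_0>4c_\tau(4L)^\tau/\ell^2$. We claim that for each $\mu\in(0,1]$,

$$\rho_X\{x\in A:(\eta(x),h(x),\mu)\text{ is not }C_0\text{-admissible}\}\lesssim\mu\Lambda.\tag{2.6}$$

At each point of this set, (1.6) fails for some $k(x)\in[h(x),1]$. By right-continuity $k(x)$ can be chosen rational, hence measurably. Put $w_x=w(\eta(x),k(x))$. The product $k(x)w_x$ lies in $[r^2/2,2]$. So the set splits into $O(\Lambda)$ parts, on each of which this product lies in an interval $(b/2,b]$.

Consider a part of measure $\mu_1>0$. Let $\tilde f$ take the value given by Lemma 1(b) on this part, and equal $f^*$ elsewhere. Then $P\xi_{\tilde f}\le2L\mu_1b$. On the other hand, (2.2) and the failure of (1.6) give
$$P\xi_{\tilde f}^2\ge\tfrac14\ell^2\mu_1C_0\mu^{\tau-1}(b/2)^\tau.$$
By (1.2) and the choice of $C_0$, we obtain $(\mu_1/\mu)^{1-\tau}<1$. For $\tau=1$ this is impossible, and for $\tau<1$ it says $\mu_1<\mu$. This proves (2.6).

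Now split $A$ into $O(\Lambda^2)$ parts on which each of $v(x)$ and $h(x)$ varies by a factor of at most $2$. Take a part of measure $\mu_2>0$ and set $\mu=\mu_2/(C\Lambda)$ with $C$ large. By (2.6), the part contains a point $x$ for which $(\eta(x),h(x),\mu)$ is $C_0$-admissible. There $\Phi_{a'}\lesssim1$ and $w\ge u/2$. Since $a'\ge p$, it follows that
$$\mu\, v(x)u^{2-p}\lesssim(\mu\, h(x)u)^{2-a'}\lesssim r^{2-a'}.$$
The last step uses (2.5), integrated over the part. Each part therefore contributes $O(\Lambda r^{2-a'})$. □

## 3. Computing the critical exponent

For $0\le\alpha<1$ put
$$\chi_\alpha=\min\Big\{\frac1{1+\alpha},\frac{1-\tau}{1-\alpha}\Big\},$$
and put $\chi_1=1/2$. Define
$$a_\alpha=1+(1-\alpha+\alpha p)\chi_\alpha .$$
In particular, $a_0=2-\tau$ and $a_1=1+p/2$.

**Theorem 3.** *Suppose there are finitely many distinct points $\eta_i\in(0,1)$ and exponents $\alpha_i\in[0,1)$ such that $w(\eta_i,h)\asymp h^{\alpha_i}$ for $0<h\le1$. Suppose that outside these points $\nu$ has a density bounded by*
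$$C\Big(\frac1{v(\eta)}+\sum_i|\eta-\eta_i|^{\alpha_i-1}\Big).$$
*Let $\mathcal A$ consist of the $\alpha_i$, together with $1$ if this density is not almost everywhere zero. Then*
$$a_\phi=\max\Big\{p,\ \max_{\alpha\in\mathcal A}a_\alpha\Big\}.$$
*Moreover, $a_\phi<\bar a$ unless $\tau/(2-\tau)\in\mathcal A$.*

**Proof.** For each $\alpha\in\mathcal A$ there is a point $\eta$ with $w(\eta,h)\asymp h^\alpha$ for $h\le1$. For $\alpha=1$, take a Lebesgue point of positive density. For $0<r\le1$ set
$$h=r^{\chi_\alpha},\qquad \mu=r^{1-(1+\alpha)\chi_\alpha}.$$
Condition (1.6) reads $\mu^{1-\tau}\lesssim k^{(1+\alpha)\tau-2\alpha}$ for $h\le k\le1$. This is clear if the exponent of $k$ is not positive. Otherwise the two sides agree at $k=h$, so it holds again. Since $\Phi_a\asymp r^{a-a_\alpha}$, we get $a_\phi\ge a_\alpha$.

Conversely, let $a$ be the asserted value and let $(\eta,h,\mu)$ be $C$-admissible. Fix $h_0>0$ small compared with the distances between the points $0,1,\eta_i$. By (2.3) we may suppose $h<h_0v(\eta)$.

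If all $|\eta-\eta_i|\ge h_0$, then $0<w\lesssim h/v$, so $1\in\mathcal A$. Thus
$$\mu vw^{2-p}\le(\mu vw^2)^{1-p/2}\lesssim(\mu hw)^{2-a_1},$$
and $\Phi_a\lesssim1$.

Otherwise $\delta=|\eta-\eta_i|<h_0$ for one $i$. Put $\alpha=\alpha_i$, $k=\max\{h,\delta\}$ and $r=\mu k^{1+\alpha}$. Then

$$\Phi_a\lesssim\mu^{a-1}k^{\alpha(a-p)+a-2}=r^{a-1}k^{-(1-\alpha+\alpha p)}.\tag{3.1}$$

For $\delta\le2h$ this follows from $w\lesssim h^\alpha$ and $h\asymp k$. For $\delta>2h$ we have $0<w\lesssim h\delta^{\alpha-1}$, so $1\in\mathcal A$. The resulting power $2a-p-2$ of $h$ in $\Phi_a$ is then non-negative, and $h$ may be replaced by $\delta$.

As $w(\eta,2k)\asymp k^\alpha$, condition (1.6) gives $r^{1-\tau}\lesssim k^{1-\alpha}$. Also $r\le k^{1+\alpha}$. Hence $k\gtrsim r^{\chi_\alpha}$, and (3.1) yields $\Phi_a\lesssim r^{a-a_\alpha}\le1$.

Finally, for $\tau<1$ the function $\alpha\mapsto a_\alpha$ increases strictly up to $\alpha=\tau/(2-\tau)$, where it equals $\bar a$, and then decreases strictly. For $\tau=1$ we have $a_\alpha=1<\bar a$ whenever $\alpha<1$. Since $p<\bar a$, the last assertion follows. □

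Theorem 3 applies whenever $[-1,1]$ is a finite union of closed intervals, on each of which $\phi$ agrees with a function analytic near that interval. Indeed, $G$ is then piecewise analytic as well. A constant piece gives an atom of $\nu$. A zero of order $n$ of $G-G(s_0)$ gives a one-sided density of order $|\eta-G(s_0)|^{1/n-1}$.

**Example 1.** If $\phi$ is piecewise linear on $[-1,1]$, then $\mathcal A=\{0\}$ and $a_\phi=\max\{2-\tau,p\}$.

**Example 2.** For $0<b<1$, the smoothed hinge loss equals $1-t-b/2$ for $t\le1-b$ and $(1-t)_+^2/(2b)$ otherwise. Here $\mathcal A=\{0,1\}$ and $a_\phi=\max\{2-\tau,1+p/2\}$. This is smaller than $\bar a$ for all $0<\tau<1$.

**Example 3.** For $\phi(t)=(1-t)_+^q$ with $q>1$,
$$G^{-1}(\eta)=\tanh\Big(\frac1{2(q-1)}\log\frac\eta{1-\eta}\Big).$$
Thus $\mathcal A=\{1\}$ and $a_\phi=1+p/2$. The same holds for the least-square loss. We recover the familiar exponent $2\beta/(2\beta+p)$.

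**Example 4.** Let $0<\alpha\le1$, $n=1+1/\alpha$, and $\phi(t)=1-t+(|t|^n-1)/n$ on $[-1,1]$. Continue $\phi$ by its tangent lines, so that (1.5) holds with $q=1$. Then $G^{-1}(\eta)=\operatorname{sgn}(2\eta-1)|2\eta-1|^\alpha$ and $\mathcal A=\{\alpha,1\}$. At $\tau=2\alpha/(1+\alpha)$ we have $a_\phi=\bar a$. Together with the hinge loss at $\tau=0$ and Theorem 1(c), this shows that $\theta(\bar a)$ cannot be improved simultaneously for all losses.

## 4. Sample error estimates and learning rates

We now derive learning rates from the level-set inequality. Write $\tilde m=m/\log^4m$ for $m\ge3$.

**Theorem 4.** *Assume (1.3), (1.4), and (2.4) for some $a\in[\max\{1,p\},2]$. If $\tilde m^{-\theta(a)/\beta}\le\lambda\le1$, then*
$$\mathbb E\,P\xi_{\pi f_{\mathbf z}}\lesssim\lambda^\beta.$$
*If (1.5) also holds, then with confidence $1-\delta$,*
$$P\xi_{\pi f_{\mathbf z}}\lesssim\big(\lambda^\beta+m^{-1}\lambda^{-q(1-\beta)/2}\big)\log(2/\delta).$$

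The proof is given at the end of this section.

### 4.1. Uniform nets on the sample

A class *$\gamma$-shatters* a finite set if there are thresholds at its points such that every sign pattern about these thresholds is realized with margin $\gamma$. We use the following theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [1]; see also [2, Theorem 12.8].

*There are absolute constants $c,C>0$ with this property. If $0<u\le1$ and a class of $[-1,1]$-valued functions $cu$-shatters at most $d$ points, then on any $n\ge2$ points it has a sup-norm $u$-net, contained in the class, of log-cardinality at most $C(1+d)\log^2(n/u)$.*

**Lemma 2.** *Assume (1.3). For $R\ge1$ and $0<u\le1$, the class $\pi(B_R)$ has on any $n\ge2$ points a sup-norm $u$-net of log-cardinality $\lesssim(R/u)^p\log^2(n/u)$.*

**Proof.** Suppose that $d$ points are $\gamma$-shattered. There are at least $e^{d/8}$ sign patterns with mutual Hamming distances at least $d/4$. The corresponding functions are $\gamma$-separated in the empirical $L^2$ metric. Since $\pi$ is a contraction, $d/8\le\log\mathcal N(\gamma/(3R))\lesssim(R/\gamma)^p$. Apply the quoted theorem. □

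The next lemma is a form of the margin bound in [4].

**Lemma 3.** *Suppose a class $\mathcal F$ of functions on $X$ has, on any $2m$ points, a sup-norm $(u/3)$-net with at most $e^H$ elements. With confidence $1-e^{-T}$, every $g\in\mathcal F$ satisfies*
$$P(g>2u)\le8P_m(g\ge u)+12(H+T+1)/m.$$

**Proof.** Put $b=12(H+T+1)$, and suppose $g$ violates the inequality. By Chernoff's bound, with probability at least $1/2$ an independent second sample has at least $mP(g>2u)/2$ points in $\{g>2u\}$.

Let $\tilde g$ approximate $g$ in a net for the double sample. Let $n$ and $n'$ count the points of the first and second samples at which $\tilde g>3u/2$. Then $n'\ge4n+b/2$. In particular, $n'-n\ge\frac35(n+n')$ and $n+n'\ge b/2$.

Exchange corresponding points of the two samples independently at random. For fixed $\tilde g$, Hoeffding's inequality bounds the probability of these two inequalities by $e^{-9b/100}$. The original event thus has probability at most $2e^{H-9b/100}\le e^{-T}$. □

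### 4.2. The sample error

**Proposition 2.** *Assume (1.3) and (2.4), with $\max\{1,p\}\le a\le2$. Let $R,T\ge1$. With confidence $1-e^{-T}$, every $f\in\pi(B_R)$ satisfies*
$$P\xi_f\le64P_m\xi_f+C\Big(\frac{R^p+T}{\tilde m}\Big)^{1/a}.$$

**Proof.** Put $\Delta=(R^p+T)\log^2m/m$ and $r=(\Delta\log^2m)^{1/a}\ge1/m$. Since $\xi_f$ is bounded, we may suppose $r\le1$. Let $u_j=2^{1-j}$, and let $J\ge1$ be the first index with $u_J\le r$. Then $J\lesssim\log m$, and $a\ge\max\{1,p\}$ gives

$$J^2\Delta\lesssim r^a,\qquad \Delta\sum_{j=1}^Ju_j^{1-p}\lesssim\Delta Jr^{1-a}\lesssim r.\tag{4.1}$$

By Lemma 2, nets at scales comparable to $u_j$, on $m$ or $2m$ points, have log-cardinality $\lesssim m\Delta u_j^{-p}$. The same bound holds for $T+\log(3J)$. In each of the three steps below we allow failure probability $e^{-T}/(3J)$ for each $j$.

*Step 1: Compare $Pe_f$ with $P_me_f$.* The value $e_f(x)$ lies in $[0,2L]$ and is $L$-Lipschitz in $f(x)$. Lemma 3 gives
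$$P(e_f>Lu_j)\le8P_m(e_f\ge Lu_j/2)+C\Delta u_j^{-p}.$$
For $0\le e\le2L$ we have
$$e\le Lu_J+\sum_{j=1}^JLu_j\mathbf 1_{\{e>Lu_j\}},\qquad \sum_{j=1}^JLu_j\mathbf 1_{\{e\ge Lu_j/2\}}\le4e.$$
Together with (4.1), these imply

$$Pe_f\le32P_me_f+Cr.\tag{4.2}$$

*Step 2: Transfer (2.4) to the sample.* Define
$$b_j(x)=\max_{t\in[-1,1]}\Big\{c_1^{-1}r^{a-1}u_j^{2-p}v(x)\mathbf 1_{\{|t-f^*(x)|\ge u_j\}}-e_{\eta(x)}(t)\Big\}\in[0,1].$$
The maximum is attained at one of $f^*(x)$ and $f^*(x)\pm u_j$, hence along a measurable function. Apply (2.4) to this function and use $s^{2-a}\le r^{1-a}(s+r)$ for $s\ge0$. The result is $Pb_j\le r$.

Bernstein's inequality for the single function $b_j$ now gives $P_mb_j\lesssim r$. Consequently, for all $f$ at once,

$$u_j^{2-p}V_j(f)\lesssim r^{1-a}(P_me_f+r),\qquad V_j(f):=P_m\big(v\mathbf 1_{\{|f-f^*|\ge u_j\}}\big).\tag{4.3}$$

*Step 3: Estimate the label noise.* Condition on $x_1,\dots,x_m$ and fix a sup-norm $u_j$-net on these points for each $j\ge1$. Given $f$, let $\tilde f_j$ be its approximant in the $j$th net. Set $f_j=\tilde f_j$ where $|\tilde f_j-f^*|>2u_j$, and $f_j=f^*$ elsewhere. Put $f_0=f^*$.

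On the sample, $|f_j-f|\le3u_j$, and $f_j=f^*$ wherever $|f-f^*|\le u_j$. So the increment $d_j=M(f_j)-M(f_{j-1})$ is bounded by $18Lu_j$ and vanishes wherever $|f-f^*|\le u_j$. In particular, $P_m(vd_j^2)\lesssim u_j^2V_j(f)$.

The logarithm of the number of possible vectors $d_j$ is $O(m\Delta u_j^{-p})$. The variables $\psi(x_i,y_i)$ are conditionally independent, centered, bounded by $1$, and have variances $v(x_i)$. Bernstein's inequality and a union bound give
$$P_m(\psi d_j)\lesssim\sqrt{\Delta u_j^{2-p}V_j(f)}+\Delta u_j^{1-p}.$$
Sum over $j$ and note that $|g_f-\sum_jd_j|\le6Lr$ on the sample. By (4.1) and (4.3),
$$P_m(\psi g_f)\le C\sqrt{r(P_me_f+r)}+Cr\le\tfrac12P_me_f+C'r.$$
By (2.2), $P_me_f\le2P_m\xi_f+2C'r$. Insert this into (4.2). □

### 4.3. Proof of the upper bounds

**Proof of Theorem 4.** Apply Proposition 2 with radius $2^i$ and confidence parameter $T+i+1$, for $i=0,1,\dots$. With confidence $1-e^{-T}$, every $f\in\mathcal H_\Sigma$ satisfies
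$$P\xi_{\pi f}\le64P_m\xi_{\pi f}+C\big((\|f\|_\Sigma^p+T)/\tilde m\big)^{1/a}.$$
The condition on $\lambda$ means $1/\tilde m\le\lambda^{a\beta+p(1-\beta)/2}$. Since $p<2a$, Young's inequality bounds the last term by
$$C(\lambda\|f\|_\Sigma^2)^{\frac p{2a}}(\lambda^\beta)^{1-\frac p{2a}}+CT\lambda^\beta\le64\lambda\|f\|_\Sigma^2+C'T\lambda^\beta.$$

Choose a non-random $f_\lambda$ with $P\xi_{f_\lambda}+\lambda\|f_\lambda\|_\Sigma^2\le2c_\beta\lambda^\beta$, and put $W=P_m\xi_{f_\lambda}+\lambda\|f_\lambda\|_\Sigma^2$. Using $\xi_{\pi f}\le\xi_f$ and (1.1), we obtain for every $T\ge1$, with confidence $1-e^{-T}$,

$$P\xi_{\pi f_{\mathbf z}}-64W\le C'T\lambda^\beta.\tag{4.4}$$

Integrating this tail bound and using $\mathbb EW\le2c_\beta\lambda^\beta$ proves the first assertion.

For the second, split $\xi_{f_\lambda}=\xi_{\pi f_\lambda}+\xi'$ as in [16]. Both terms have means in $[0,2c_\beta\lambda^\beta]$. Condition (1.3) for one-point samples shows that $B_1$ is uniformly bounded. So (1.5) gives $0\le\xi'\lesssim\lambda^{-q(1-\beta)/2}$.

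Multiplying (2.4) by $u^{p-1}$ and integrating over $(0,2)$ gives $P(v|f-f^*|^2)\lesssim(Pe_f)^{2-a}$. By (2.2), $P\xi_{\pi f_\lambda}^2\lesssim\lambda^{\beta(2-a)}$. Since $1/m\le\lambda^{a\beta}$, Bernstein's inequality for the two terms yields
$$W\lesssim T\big(\lambda^\beta+m^{-1}\lambda^{-q(1-\beta)/2}\big)$$
with confidence $1-2e^{-T}$. Combine this with (4.4) and take $T=\log(3/\delta)$. □

**Proof of Theorem 1(a).** By Proposition 1, inequality (2.4) holds for some $a$ with $\theta(a)>\theta$. For large $m$, the choice $\lambda=m^{-\theta/\beta}$ is allowed in Theorem 4. Smaller $m$ are absorbed in the constant. The bound with $\delta^{-1}$ is Markov's inequality. Finally, $\theta\le\theta_q$ implies $m^{-1}\lambda^{-q(1-\beta)/2}\le\lambda^\beta$. □

## 5. Lower bounds and optimality of the learning rates

All our constructions verify (1.4) in the same way. Let $0<r\le1$ and $R=r^{-(1-\beta)/(2\beta)}$. Suppose one function has excess error $O(r)$ and norm $O(1)$, while another has excess error zero and norm $O(R)$. Then

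$$\mathcal D(\lambda)\lesssim\min\{1,\ r+\lambda,\ \lambda R^2\}\lesssim\lambda^\beta.\tag{5.1}$$

Indeed, use the third term when $\lambda^\beta\le r$, the second when $r<\lambda^\beta\le1$, and the first otherwise.

### 5.1. A lower bound for all algorithms

Take $X=[0,1]$ and the reproducing kernel of the Sobolev space $H^{1/p}[0,1]$. Its unit ball has sup-norm entropy $O(\varepsilon^{-p})$ by [5], so (1.3) holds.

**Proposition 3.** *Let $1\le a\le2$, and let $(\eta,h,\mu)$ be a $C$-admissible triple with*
$$h\le v(\eta)/8,\qquad w(\eta,4h)\le D\,w(\eta,h),\qquad \Phi_a(\eta,h,\mu)\ge c>0.$$
*Put $r=\mu h\,w(\eta,h)$ and let $m\le r^{-1/\theta(a)}$. Every algorithm has expected excess error $\gtrsim r$ for some distribution satisfying (1.2) and (1.4). All constants depend only on $\phi,\tau,p,\beta,C,D,c$.*

**Proof.** Write $w=w(\eta,h)$ and $v=v(\eta)$. Apply the weak-type maximal inequality to the restriction of $\nu$ to $[\eta-4h,\eta+4h]$. It provides $\eta_+\in[\eta+2h,\eta+3h]$ and $\eta_-\in[\eta-3h,\eta-2h]$ such that

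$$w(\eta_\pm,k)\lesssim wk/h\quad\text{for }0<k\le h.\tag{5.2}$$

We have $v(\eta_\pm)\asymp v$. Let $t_\pm$ minimize $Q_{\eta_\pm}$ on $[-1,1]$. The interval $\{|G-\eta|\le h\}$ lies between $t_-$ and $t_+$, and $t_+-t_-\le Dw$. So (2.1) gives

$$e_{\eta_+}(t)+e_{\eta_-}(t)\ge\ell hw\quad(|t|\le1),\qquad e_{\eta_+}(t_-)\lesssim hw.\tag{5.3}$$

Let $N=\lceil m\mu h^2/v\rceil$. For $s\in\{+,-\}^N$ define $\rho_s$ as follows. For $1\le j\le N$, the point $j/(2N)$ has mass $\mu/N$ and conditional probability $\eta_{s_j}$. The point $1$ has mass $1-\mu$ and conditional probability $1$.

*Step 1: Verify (1.2).* Let $d=|t-t_\pm|>0$, and let $k$ be least with $w(\eta_\pm,k)\ge d/2$. Lemma 1(a) gives $e_{\eta_\pm}(t)\gtrsim kd$.

If $k>h$, then $w(\eta,4k)\ge d/2$, and (1.6) gives $\mu vd^{2-\tau}\lesssim(\mu k)^\tau$. If $k\le h$, then (5.2) gives $d\lesssim w$ and $k\gtrsim hd/w$, so
$$\mu vd^2\lesssim(\mu hw)^\tau(d/w)^2\lesssim(\mu hd^2/w)^\tau\lesssim(\mu kd)^\tau.$$
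In both cases $\mu vd^2\lesssim(\mu e_{\eta_\pm}(t))^\tau$. Average over the $N$ points and use Jensen's inequality. This gives $P(vg_f^2)\lesssim(Pe_f)^\tau$. As $e_f$ is bounded, (1.2) follows from (2.2).

*Step 2: Verify (1.4).* Take a smooth function of norm $O(1)$ that equals $t_-$ on $[0,1/2]$ and $1$ at the point $1$. By (5.3), its excess error is $O(r)$.

At the points with $s_j=+$, add disjoint rescaled copies of a fixed smooth bump, of height $t_+-t_-$ and width $1/(2N)$. The excess error becomes zero. The sum of the bumps has $H^n$ norm $O(wN^n)$ for each integer $n\ge0$, hence $H^{1/p}$ norm $O(wN^{1/p})$ by interpolation. Moreover,
$$w^pN\lesssim1+\frac{m\mu h^2w^p}{v}=1+\frac{mr^a}{\Phi_a}\lesssim R^p.$$
So (5.1) applies.

*Step 3: Apply Assouad's argument.* If $s$ and $s'$ differ in one coordinate, then
$$\mathrm{KL}(\rho_s^m,\rho_{s'}^m)\lesssim\frac{m\mu h^2}{Nv}\le1.$$
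The inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ [15, Lemma 2.6] shows that the two sample laws have overlap bounded below. We may truncate the output of the algorithm. Average its risk over $s$, pairing neighbors in each coordinate. By (5.3), each coordinate contributes $\gtrsim\mu hw/N$. The average risk is therefore $\gtrsim r$. □

### 5.2. Lower bounds for the regularization scheme

In this subsection $p>1$, $r=m^{-\theta(p)}$ and $R=r^{-(1-\beta)/(2\beta)}$. Note that $r/R=m^{-1/p}$. The kernels depend on $m$, but the constants in (1.2)–(1.4) do not.

**Proposition 4.** *Suppose $\ell_1:=|\phi'_-(1)|>0$. For each large $m$ there are a single kernel and a distribution satisfying (1.2)–(1.4) such that, with probability at least $1/2$, for all $\lambda>0$,*
$$\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)\gtrsim r\quad\text{and}\quad P\xi_{\pi f_{\mathbf z}}\gtrsim r.$$

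**Proof.** *Step 1: The construction.* Let $X=\{0,1,\dots,m,*\}$ and $\kappa=m^{1/2-1/p}$. Write functions on $X$ as
$$f(0)=b,\qquad f(j)=b+\kappa b_j\quad(1\le j\le m),\qquad f(*)=-b+\frac1R\Big(b_*+\frac1{\sqrt m}\sum_{j=1}^mb_j\Big),$$
and use the Hilbert norm $\|f\|^2=b^2+b_*^2+\sum_jb_j^2$.

The unit ball is uniformly bounded. It lies in the sum of a bounded two-dimensional set and the set of vectors $(\kappa b_j)_j$ with $\sum_jb_j^2\le1$. In $L^2$ of any probability measure, the latter is an ellipsoid whose $j$th largest semi-axis is at most $\kappa j^{-1/2}\le j^{-1/p}$. Such an ellipsoid has entropy $O(\varepsilon^{-p})$ [8, Section 1.3]. Thus (1.3) holds.

Since $\ell_1>0$, we can fix $\eta_1\in(1/2,1)$ larger than $\operatorname{ess\,sup}G$. Give each of $1,\dots,m$ mass $1/(2m)$ and conditional probability $\eta_1$. Give $*$ mass $c_0r$, with $c_0$ small, and give $0$ the remaining mass. At these last two points let $\eta=1$.

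Then $f^*=f_c=1$ and $e_{\eta(x)}(t)\gtrsim1-t$, so (1.2) holds for every $\tau$. Taking $b=1$, all $b_j=0$, and $b_*=0$ or $2R$ verifies (5.1).

*Step 2: The event.* Call $j\in\{1,\dots,m\}$ *negative* if it is sampled exactly once, with label $-1$. Put $c_2=(1-\eta_1)/8$. The expected number of negative points is at least $2c_2m$, and changing one observation changes this number by at most $2$. By the bounded differences inequality and Markov's inequality, for large $m$ the following hold together with probability at least $1/2$:

- there are at least $c_2m$ negative points;
- the point $0$ is sampled at least $m/4$ times;
- the point $*$ is sampled at most $10c_0rm$ times.

On this event we show that $f=f_{\mathbf z}$ is below zero at $0$, at $*$, or at half of the negative points. Each alternative gives both conclusions. Suppose that none of them holds.

*Step 3: The optimality conditions.* There are subgradients $s_i\in\partial\phi(y_if(x_i))$ such that, with $A_x=-\frac1m\sum_{i:x_i=x}y_is_i$,
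$$2\lambda b=A_0+\sum_{j=1}^mA_j-A_*,\qquad 2\lambda b_*=\frac{A_*}R,\qquad 2\lambda b_j=\kappa A_j+\frac{A_*}{R\sqrt m}.$$
Since $f(*)\ge0$, we have $A_*\le10\ell c_0r$. Also $b=f(0)\ge0$ and $R\kappa/\sqrt m=r$.

If $b<1$, then $A_0\ge\ell_1/4$, and the three equations give
$$2\lambda R^2f(*)=-2\lambda b(R^2-r)+(2+r)A_*-rA_0\le(30\ell c_0-\ell_1/4)r.$$

Suppose instead that $b\ge1$. If $A_j>0$, then $f(j)\le1$, so $b_j\le0$. Hence $2\lambda b_j\le(A_*)_+/(R\sqrt m)$ for every $j$. At a negative point with $f(j)\ge0$ we have $A_j\le-\ell/m$, which lowers this bound by $\kappa\ell/m$. There are at least $c_2m/2$ such points, so
$$2\lambda R^2f(*)\le2(A_*)_+-\ell c_2r/2\le\ell(20c_0-c_2/2)r.$$

For small $c_0$, both cases contradict $f(*)\ge0$. □

**Proposition 5.** *Suppose $\phi'_-(1)=0$ and $a_\phi=p>1$. Let $\varepsilon>0$. For each large $m$ there are finitely many kernels and a distribution satisfying (1.2)–(1.4) such that $P\xi_{\pi f_{\mathbf z}}\gtrsim r^{1+\varepsilon}$ for every sample and every $\lambda>0$.*

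**Proof.** The maximal function of $\nu$ is finite almost everywhere. So there is $\eta_0\in(1/2,1)$ with $w(\eta_0,k)\lesssim k$ for all $k>0$. All triples $(\eta_0,k,1)$ with $w(\eta_0,k)>0$ are then admissible with one constant. Boundedness of $\Phi_a$, for $a>p$ close to $p$, gives $k\gtrsim w(\eta_0,k)^\varepsilon$.

Let $t_0$ minimize $Q_{\eta_0}$. We have $0<t_0<1$, because $Q_{\eta_0}'(0)<0$ and the left derivative at $1$ is positive. Lemma 1(a) yields

$$e_{\eta_0}(t)\gtrsim\max\{|t-t_0|^2,|t-t_0|^{1+\varepsilon}\},\qquad |t|\le1.\tag{5.4}$$

Let $X=\{1,\dots,2m,*\}$ and $\eta\equiv\eta_0$. Give $*$ mass $r$ and spread the remaining mass uniformly. By (5.4), condition (1.2) holds. Use the rank-one kernels $g(x)g(x')$, where $g$ is one of
$$g_0=1-\mathbf 1_{\{*\}},\qquad g_1=\frac1{2R},\qquad g_S=\frac{1-r\mathbf 1_S}R\quad(S\subset\{1,\dots,2m\},\ |S|=m).$$
The functions $t_0g_0$ and $2Rt_0g_1$ verify (5.1).

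Each $g_S$ is uniformly within $m^{-1/p}$ of the constant $1/R$. So $\log\mathcal N(u)\lesssim\log(2/u)$ for $4m^{-1/p}\le u\le1$, and $\log\mathcal N(u)\lesssim m+\log(2/u)$ for smaller $u$. Also $\mathcal N(u)=1$ for $u\ge1$. This proves (1.3).

Some $S$ avoids the sample. A non-zero multiple of $g_1$ therefore cannot minimize (1.1), since a multiple of $g_S$ has the same sample values and half the norm. A multiple of $g_0$ has excess error at least $re_{\eta_0}(0)$ after truncation.

A multiple of $g_S$ takes values $c$ and $c(1-r)$, each on a set of mass at least $1/4$. One of these values is at distance at least $rt_0/4$ from $t_0$. For large $m$ this remains true after truncation. Now apply (5.4). □

### 5.3. Proof of the main result

**Proof of Theorem 1(b) and (c).** We distinguish three cases.

*Case 1: $a_\phi>\max\{1,p\}$.* Choose $a$ strictly between these numbers with $\theta(a)\le\theta$. For some $C$ there is a sequence of $C$-admissible triples with $\Phi_a\to\infty$.

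In each triple, replace $h$ by the value among $h,4h,16h,\dots$ that maximizes $\Phi_a$. The maximum exists by (2.3), and admissibility is preserved. Maximality gives
$$w(\eta,4h)\le4^{(2-a)/(a-p)}w(\eta,h).$$
By (2.3), both $h/v(\eta)$ and $r=\mu h\,w(\eta,h)$ tend to zero. Apply Proposition 3 with $m=\lfloor r^{-1/\theta(a)}\rfloor$.

*Case 2: $a_\phi=1$.* Fix $\eta\in(0,1)$ in the support of $\nu$ and put $h=v(\eta)/8$. For $k\ge h$,
$$\mu v\,w(\eta,k)^2\le\min\{1,16\mu k\,w(\eta,k)\}.$$
So $(\eta,h,\mu)$ is $16$-admissible for every $\mu$. The value of $\Phi_1$ is a positive constant. Apply Proposition 3 with $a=1$ and $\mu=m^{-\theta(1)}$.

*Case 3: $a_\phi=p>1$.* Only (b) is asserted here. It follows from Proposition 4 if $\phi'_-(1)<0$, and from Proposition 5 otherwise. □

### 5.4. Learning rates for the SVM

**Proof of Theorem 2.** For the hinge loss we take $f^*=f_c$. Then $e_f=|2\eta-1|\,|f-f_c|$. Consequently $\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le P\xi_{\pi f}$, which is Zhang's inequality [17]. For a $\{1,-1\}$-valued function, $P\xi_f$ is exactly twice the excess misclassification error.

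(a) Given $f:X\to[-1,1]$, let $A=\{|f-f_c|\ge u\}$. Apply (1.2) to the function equal to $-f_c$ on $A$ and $f_c$ elsewhere. This gives
$$4\rho_X(A)\le c_\tau(2Pe_f/u)^\tau.$$
Since $\rho_X(A)\le1$, we get $\rho_X(A)\lesssim(Pe_f/u)^{\min\{\tau,2-p\}}$. So (2.4) holds with $a=\max\{2-\tau,p\}$, and Theorem 4 applies.

(b) Let $s=m^{-\theta(2-\tau)}$. The triple $(1/2,\,s^{1-\tau}/32,\,s^\tau)$ is $16$-admissible. It has $w=2$, $\mu hw=s/16$ and $\Phi_{2-\tau}\asymp1$. Proposition 3 gives the lower bound in (c), and hence (b) when $p\le2-\tau$. For $p>2-\tau$, use Proposition 4.

(c) It remains to construct an algorithm. Put
$$\lambda=(\log^2m/m)^{\theta(2-\tau)/\beta},\qquad R=1+\sqrt{2c_\beta\lambda^{\beta-1}}.$$
On the first half of the sample, form the sup-norm $(1/5)$-net of $\pi(B_R)$ given by Lemma 2. Among the signs of its elements, select one with the fewest errors on the second half.

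For $T\ge1$ let $\Delta=(R^p\log^2m+T)/m\lesssim T\lambda^{\beta(2-\tau)}$. The function $f_\lambda$ from Section 4.3 lies in $B_R$. Let $\tilde f$ be the net element approximating $\pi f_\lambda$. Apply Lemma 3 with $u=1/4$ to the class $\{|f-\pi f_\lambda|:f\in\pi(B_R)\}$. With confidence $1-e^{-T}$,
$$P(|\tilde f-\pi f_\lambda|>1/2)\lesssim\Delta.$$
Outside this set, $\operatorname{sgn}\tilde f\ne f_c$ implies $|\pi f_\lambda-f_c|\ge1/2$. So the candidate $\operatorname{sgn}\tilde f$ has excess error $\lesssim\lambda^\beta+\Delta$.

Condition on the first half, and let $P'$ denote the average over the second. Bernstein's inequality, (1.2) and a union bound show that, with confidence $1-e^{-T}$, every candidate $g$ satisfies
$$|P'\xi_g-P\xi_g|\le\tfrac12P\xi_g+C\big(\Delta^{1/(2-\tau)}+\Delta\big).$$
The selected classifier thus has excess error $\lesssim T\lambda^\beta$ with confidence $1-2e^{-T}$. Integration over $T$ completes the proof. □

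## 6. Extensions

The upper bounds use the hypothesis space only through the covering numbers of the sets $B_R$ and the scaling $B_R=RB_1$. They remain valid when $\|\cdot\|_\Sigma$ is replaced by the norm of a Banach space of continuous functions satisfying (1.3) and (1.4). Theorem 4 also applies to an individual distribution. If that distribution satisfies (2.4) with $\max\{1,p\}\le a<a_\phi$, it is learned at the faster rate corresponding to $a$.

Our results identify exponents, and we have not determined the exact logarithmic factors. When $a_\phi=p>1$, Theorem 1 gives the exact exponent of the scheme (1.1) for every loss, but the minimax exponent over all algorithms is determined here only for the hinge loss.
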